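\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\veps}{{\bm{\varepsilon}}}
\newcommand{\vmu}{\bm{\mu}}
\newcommand{\ve}{{\bm{e}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\tD}{\widetilde{\Delta}}
\newcommand{\hS}{\widehat{S}}

\title{Search-and-Certify Algorithms for Relaxed\\ Pareto Set Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fixed-confidence problem of returning at most $k$ nearly Pareto optimal arms of a $K$-armed bandit with $D$ objectives. The guarantee of Kone, Kaufmann and Richert for this problem is of order $H\log(KD/\delta)$, where $H$ is a sum of inverse squared gaps over all the arms. We give an algorithm, Certified Pareto Search, whose sample complexity is never more than a constant times their bound. It can be smaller by a factor $K/k$, up to a logarithm, at every confidence level. Our bound adds the cost of certifying one answer to a search cost that does not depend on $\delta$. The leading constant as $\delta\to0$ is the best possible under subgaussian marginals, for every configuration of means with at least $k$ optimal arms, and is within a factor $4$ of the best otherwise. We also give a worst-case lower bound on the search cost, and show that its factor $\log K$ cannot be removed even for $k=1$.
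\end{abstract}

\section{Introduction}

In a multi-objective bandit model, each of $K$ arms returns noisy vectors in $\bR^D$. An arm is Pareto optimal if no other arm has a larger mean on every objective. Pareto Set Identification (PSI) asks for all such arms, with error probability at most $\delta$. When only a few options can be carried forward, as in the screening of vaccine strategies, it is enough to return $k$ of them. Kone, Kaufmann and Richert \cite{kkr23} introduced this relaxation, called $\eps$-PSI-$k$, where $\eps$ is a tolerance on optimality. Their main theorem states that, with probability at least $1-\delta$, Adaptive Pareto Exploration returns a correct answer after at most
\begin{equation}\label{eq:old}
\sum_{a=1}^K\frac{88}{\tD_a^2}\log\left(\frac{2K(K-1)D}{\delta}\log\left(\frac{12e}{\tD_a}\right)\right)
\end{equation}
samples. The gaps $\tD_a$ are recalled in Section~\ref{sec:setting}.

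In \eqref{eq:old}, the relaxation only acts as a common floor on the gaps, so the whole front is still resolved to some precision. For $K$ arms evenly spaced along a front, the bound is of order $K^3\log(K/\delta)$ whether one asks for a single arm or for all of them. Yet an answer can be certified by sampling accurately only its members and the arms that come close to dominating them. The difficulty is to find such an answer without first resolving the rest of the front. We show how to do this. On the evenly spaced front our algorithm needs $O(kK^2(\log(1/\delta)+\log^2K))$ samples.

\paragraph{Related work}
The gaps in \eqref{eq:old} go back to Auer et al.\ \cite{auer}, who analyzed an accept/reject algorithm for the case $k=K$. For exact PSI with Gaussian arms of known covariance, asymptotically optimal algorithms were later given by Crepon et al.\ \cite{crepon} and by Kone, Jourdan and Kaufmann \cite{kjk25}. They exploit the covariance, which is unknown here, and they return the whole Pareto set. The $k$-relaxation has also been studied with a fixed budget \cite{kkr24}. To our knowledge, \eqref{eq:old} is still the best fixed-confidence guarantee for $\eps$-PSI-$k$.

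Our problem has several correct answers. For one-parameter arms, Degenne and Koolen \cite{dk} showed that the complexity of such problems as $\delta\to0$ is that of the easiest correct answer. Our leading term follows their principle, and its lower bound uses a change of measure in the style of \cite{dk,gk}. Asymptotic results of this kind do not control the cost of finding an easy answer, which we show can be $\Omega(K)$ times its certificate cost.

Separating a search from a verification on fresh samples is an idea of Karnin \cite{karnin16}. To find arms above a known scalar threshold, Katz-Samuels and Jamieson \cite{ksj} examine random subsets of arms of growing sizes; see also \cite{lc}. Our random allowances serve the same purpose and are related to universal restart schedules \cite{lsz}. In our setting there is no known threshold. Each candidate must be compared with all other arms, and the samples must be shared between candidates, or the bound could be much worse than \eqref{eq:old}. Lower bounds by random relabeling appear in \cite{clq,ksj,sjr}.

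\paragraph{Outline and contributions}
Section~\ref{sec:setting} states the problem. We allow one tolerance per objective, a case whose complexity was left open in \cite{kkr23}. Section~\ref{sec:algo} introduces Certified Pareto Search (CPS). Section~\ref{sec:analysis} gives its sample complexity (Theorem~\ref{thm:main}), the comparison with \eqref{eq:old} (Corollary~\ref{cor:old}) and three lower bounds. Section~\ref{sec:example} works out the evenly spaced front. Complete proofs are in the appendix.

\section{Problem Setting}\label{sec:setting}

Fix $K\ge2$, $D\ge1$ and $k\in[K]:=\{1,\dots,K\}$. Arm $a$ has a distribution $\nu_a$ on $\bR^D$ with mean $\vmu_a$ and $1$-subgaussian marginals. The dependence between coordinates is arbitrary. Fix a tolerance $\veps\in\bR_+^D$ and let $\eps:=\max_d\eps^d$. The \emph{scalar} case of \cite{kkr23} is $\veps=\eps\one$. For $i\ne j$ and $\ve\in\{\zero,\veps\}$, let
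\[
\M_\ve(i,j):=\max_{d\in[D]}\,(\mu_i^d+e^d-\mu_j^d),\qquad \M:=\M_\zero,
\]
so that $\M\le\M_\veps\le\M+\eps$, and let
\[
\omega_i:=\min_{j\ne i}\M(i,j),\qquad \lambda_i:=\min_{j\ne i}\M_\veps(i,j).
\]
Arm $j$ strictly dominates $i$ when $\M(i,j)<0$. The Pareto set is $\cS^\star:=\{i:\omega_i\ge0\}$ and the $\veps$-Pareto set is $\cS^\star_\veps:=\{i:\lambda_i\ge0\}$.

\begin{definition}[\cite{kkr23}]
A set $S\subset\cS^\star_\veps$ is \emph{correct} for $\veps$-PSI-$k$ if $|S|=k$, or if $|S|<k$ and $\cS^\star\subset S$.
\end{definition}

An algorithm samples arms sequentially, possibly using internal randomness, stops at a time $\tau$ and recommends a set $\hS$. It is \emph{$\delta$-correct} if $\bP_\nu(\tau<\infty,\ \hS\text{ is not correct})\le\delta$ for every bandit $\nu$ with $1$-subgaussian marginals.

We recall the gaps of \cite{auer,kkr23}. For $i\notin\cS^\star$, let $\Delta_i:=-\omega_i$ and fix an arm $i^\star$ attaining the minimum in $\omega_i$. Then $i^\star\in\cS^\star$ and $\vmu_{i^\star}\ge\vmu_i+\Delta_i\one$. For $i\in\cS^\star$, with $\min\emptyset=\infty$ and $x^+=\max(x,0)$,
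\[
\Delta_i:=\min\Big\{\min_{j\in\cS^\star\setminus\{i\}}\min(\M(i,j),\M(j,i)),\ \min_{j\notin\cS^\star}\big(\M(j,i)^++\Delta_j\big)\Big\}.
\]
Let $\omega^k$ be the $k$-th largest $\omega_i$. In the scalar case, let
\[
\tD_a:=\min\{1,\max(\Delta_a,\eps,\omega^k)\},\qquad H:=\sum_a\tD_a^{-2}.
\]
The cap at $1$ is not written in \cite{kkr23}, but some cap is implicit in \eqref{eq:old} because every arm is pulled once. Throughout, $C$ denotes a universal constant that may change from line to line.

\section{Certified Pareto Search}\label{sec:algo}

Besides $\delta$, the algorithm has two parameters $0<\zeta\le\alpha\le1/8$. The parameter $\alpha$ is the relative accuracy of the search and $\zeta$ bounds the probability that an epoch goes wrong. Neither affects correctness, and one may take $\alpha=\zeta=1/8$.

CPS runs in epochs $r=\lceil\log_2K\rceil,\lceil\log_2K\rceil+1,\dots$, each of which starts afresh. An epoch searches for a \emph{plan} $(S,n)$, made of a set $S$ of at most $k$ arms and an allocation $n\in(0,\infty)^K$, and may then test this plan. We write
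\[
|n|:=\sum_an_a,\qquad \beta_{i,j}(n):=\sqrt{2/n_i+2/n_j}.
\]

\subsection{Sampling rule}

Let $u_r:=\lceil8\alpha^{-2}\log(8KD(r+1)/\zeta)\rceil$. To \emph{read} arm $a$ at level $\ell\ge0$ is to average $4^\ell u_r$ new samples from it. We say that this \emph{costs} $4^\ell$. The estimate is stored for the rest of the epoch, so reading it again is free. Let $\M^\ell_\ve(i,j)$ be the value of $\M_\ve(i,j)$ computed from the level-$\ell$ estimates.

\paragraph{Inspections}
For an arm $i$ and $\ve\in\{\zero,\veps\}$, the \emph{inspection} $(i,\ve)$ starts from $A_0:=[K]\setminus\{i\}$. Its step $\ell$ reads $i$ and the arms of $A_\ell$ at level $\ell$. If $\M^\ell_\ve(i,j)<-2^{-\ell}$ for some $j\in A_\ell$, the step \emph{rejects} and sets $A_{\ell+1}:=\emptyset$. Otherwise it sets
\[
A_{\ell+1}:=\{j\in A_\ell:\M^\ell_\ve(i,j)\le2^{-\ell}\}.
\]
The inspection is \emph{complete} once its current set is empty.

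\paragraph{Search}
The search has two phases, each of cost at most $2^r$.
\begin{enumerate}
\item \emph{Screening.} Perform step $0$ of all inspections, then step $1$ of all incomplete ones, and so on. Stop when all are complete, or before the first level that would bring the total cost above $2^r$. Let $U$ be the set of arms $i$ whose inspection $(i,\veps)$ is then incomplete.
\item \emph{Random allowances.} Repeat the following $R:=\lceil\log_2(2/\zeta)\rceil$ times. Draw $\xi_1,\dots,\xi_K$ independently and uniformly in $(0,1]$. For each $i\in U$, continue the inspection $(i,\veps)$ for as many whole steps as can be paid from the allowance
\[
\frac{2^r}{R}\cdot\frac{1/\xi_i}{\sum_{j\in U}1/\xi_j}.
\]
\end{enumerate}
Screening shares its samples between all candidates. The allowances are heavy-tailed, so a few candidates are examined in depth and many are examined briefly.

\subsection{Stopping and recommendation rule}

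With $\ell$ ranging over the levels at which both $i$ and $j$ were read, define
\[
\underline\M_\veps(i,j):=\max_\ell\big(\M^\ell_\veps(i,j)-\alpha2^{-\ell}\big),\qquad
\overline\M(i,j):=\min_\ell\big(\M^\ell_\zero(i,j)+\alpha2^{-\ell}\big).
\]
A plan $(S,n)$ is \emph{supported} if
\begin{equation}\label{eq:support}
\begin{aligned}
&\underline\M_\veps(i,j)\ge\beta_{i,j}(n)\quad\text{for all }i\in S,\ j\ne i,\quad\text{and}\\
&\text{if }|S|<k,\text{ every }i\notin S\text{ has some }j\ne i\text{ with }-\overline\M(i,j)\ge\beta_{i,j}(n).
\end{aligned}
\end{equation}
CPS selects a supported plan with the smallest $|n|$. Let
\[
x_r:=\log\frac{2K^2Dr^2}{\delta},\qquad y:=\log\frac{4K^2D}{\zeta},\qquad z_r:=(\sqrt{x_r}+\sqrt y)^2,\qquad B_r:=2^ru_r.
\]
If there is no supported plan, or if $z_r|n|>B_r/\alpha$, the epoch ends. Otherwise CPS \emph{tests} the plan by drawing $\lceil z_rn_a\rceil$ new samples from each arm $a$. The test passes if \eqref{eq:support} holds when $\underline\M_\veps$ and $\overline\M$ are replaced by the values of $\M_\veps$ and $\M$ at the new empirical means, and $\beta_{i,j}(n)$ by $\beta_{i,j}(n)\sqrt{x_r/z_r}$. In that case CPS stops and recommends $S$. Otherwise the next epoch begins.

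For the analysis, we imagine that the estimates of all arms at all levels $0\le\ell\le r$ are drawn at the start of epoch $r$. Higher levels are never affordable. Let $\cE_r$ be the event that every level-$\ell$ estimate is within $\alpha2^{-\ell-1}$ of its mean in sup norm. On this event,
\begin{equation}\label{eq:accuracy}
|\M^\ell_\ve(i,j)-\M_\ve(i,j)|\le\alpha2^{-\ell}.
\end{equation}

\begin{lemma}\label{lem:correct}
CPS is $\delta$-correct, and $\bP(\cE_r)\ge1-\zeta/4$. Given any outcome of the search on which $\cE_r$ holds and a test is launched, the test passes with probability at least $1-\zeta/4$.
\end{lemma}

\section{Theoretical analysis}\label{sec:analysis}

We first define the cost of certifying an answer and the cost of finding one.

\begin{definition}\label{def:T}
The \emph{certificate cost} $T(S)$ of a correct set $S$ is the minimum of $|n|$ over $n\in(0,\infty)^K$ subject to
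\begin{align}
\M_\veps(i,j)&\ge\beta_{i,j}(n)&&\text{for all }i\in S,\ j\ne i,\label{eq:T1}\\
\Delta_i&\ge\beta_{i,i^\star}(n)&&\text{for all }i\notin S,\text{ if }|S|<k.\label{eq:T2}
\end{align}
The \emph{margin} $\eta(S)$ is the smallest left-hand side among these constraints, and $T(S)=\infty$ if $\eta(S)=0$. We let $T^\star:=\min\{T(S):S\text{ correct}\}$.
\end{definition}

An answer is easier to find when many arms would do. We therefore compare the algorithm with a \emph{pool} of arms $G$ and a screening resolution $\theta\in(0,\infty]$. The pair $(G,\theta)$ is \emph{admissible} in two cases:
\begin{itemize}
\item[(A)] $|G|\ge k$ and $\lambda_i>0$ for all $i\in G$. We then put $T(G):=\max\{T(S):S\subset G,\ |S|=k\}$.
\item[(B)] $G$ is a correct set with $|G|<k$, and $\theta\le\eta(G)$.
\end{itemize}
The cost of screening, and the set of arms that screening may leave undecided, are
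\[
W(\theta):=K+\sum_a\frac1{\max(\Delta_a-\eps,\theta)^2},\qquad U_\theta:=\{i:|\lambda_i|<\theta\}.
\]
For $\lambda_i>0$, the cost of examining arm $i$ alone is $h_i:=\sum_{j\ne i}\M_\veps(i,j)^{-2}$. In case (A), let
\[
V(G,\theta):=\min\Big\{t\ge0:\ |G\setminus U_\theta|+\sum_{i\in G\cap U_\theta}\min\Big(1,\frac t{|U_\theta|\,h_i}\Big)\ge k\Big\},
\]
and in case (B) let $V(G,\theta):=0$. For example, $V(G,\infty)=K/\sum_{i\in G}h_i^{-1}$ when $k=1$. In case (A) we always have
\begin{equation}\label{eq:Vsimple}
V(G,\theta)\le\frac k{|G|}\,|U_\theta|\max_{i\in G}h_i.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$, $\veps\in\bR_+^D$, $k\in[K]$ and $0<\zeta\le\alpha\le1/8$. CPS is $\delta$-correct for $\veps$-PSI-$k$. For a bandit $\nu$ with $1$-subgaussian marginals and any admissible pair $(G,\theta)$, let
\[
Q:=W(\theta)+V(G,\theta)\log(8K)\log(1/\zeta),\qquad \bar T:=\min\{T(G),512\,Q\}.
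\]
Then
\begin{equation}\label{eq:main}
\bE_\nu[\tau]\le(1+C\alpha)\,\bar T\log\frac1\delta+\frac C{\alpha^3}\,Q\log\left(\frac{KD\log(eQ)}\zeta\right).
\end{equation}
Moreover, with probability at least $1-\zeta$, $\tau$ is at most $C$ times the right-hand side.
\end{theorem}

The algorithm does not know $(G,\theta)$, so the bound holds for the best pair. Two particular choices give the following.

\begin{corollary}\label{cor:old}
\begin{itemize}
\item[(i)] In the scalar case, $T^\star\le4H$ if $|\cS^\star|\ge k$, and $T^\star\le16H$ otherwise. Suppose $H<\infty$ and run CPS with risk $\delta/2$, $\alpha=1/8$ and $\zeta=\delta/8$. With probability at least $1-\delta$ it returns a correct set and $\tau$ is at most $C$ times \eqref{eq:old}. The same bound holds for $\bE_\nu[\tau]$.
\item[(ii)] For any $\veps$, the choice $\alpha=\zeta=\min\{1/8,\log^{-1/4}(1/\delta)\}$ gives
$\limsup_{\delta\to0}\bE_\nu[\tau]/\log(1/\delta)\le T^\star$.
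\end{itemize}
\end{corollary}

The coefficient $88H$ of $\log(1/\delta)$ in \eqref{eq:old} is thus replaced by $T^\star$. When $|\cS^\star|\ge k$, no guarantee that depends only on the means can have a smaller coefficient, for any means.

\begin{theorem}\label{thm:lb1}
Fix any means, and let $\nu_a$ be the law of $\vmu_a+Z\one$ with $Z\sim\mathcal N(0,1)$. Let $\Lambda:=\log(1/\delta)$. Let $\kappa:=1$ if $|\cS^\star|\ge k$ and $\kappa:=1/4$ otherwise. Every $\delta$-correct algorithm satisfies
\[
\bE_\nu[\tau]\ge\kappa\,T^\star\Big(\Lambda-3\sqrt{\Lambda\log(K(\Lambda+2))}-5\Big)
\]
whenever the bracket is positive.
\end{theorem}

The term $V$ is also necessary in the worst case, for any prescribed list of single-arm costs.

\begin{theorem}\label{thm:lb2}
Let $\veps=\zero$, $D=2$, $K=6m$, $k\le m$ and $\delta\le1/20$. Let $1\le c_1\le\dots\le c_m\le\infty$ with $c_k<\infty$. For every $\delta$-correct algorithm there is a Gaussian bandit $\nu$ with identity covariance such that $G:=\{a:\lambda_a>0\}$ consists of one arm $a_i$ for each finite $c_i$, with $2c_i\le h_{a_i}\le3c_i$, and
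\[
\bE_\nu[\tau]\ge V(G,\infty)/144.
\]
\end{theorem}

For fixed $\delta$, this matches Theorem~\ref{thm:main} up to logarithmic factors and the additive term $K$ in $Q$. Taking $k=1$ and $c_2=\infty$ shows that $\Omega(KT^\star)$ samples may be needed at constant $\delta$.

In best arm identification, the factor $\log K$ that comes from the union bound can be removed \cite{kks}. This is not possible here, even when a single arm is requested.

\begin{theorem}\label{thm:lb3}
Let $\veps=\zero$, $k=1$, $\delta\le1/20$, $K=3m$ and $D=2\lceil\log_2(m+1)\rceil$, with $m$ larger than a universal constant. For every $\delta$-correct algorithm there is a bandit $\nu$ with $1$-subgaussian marginals such that $H\le4K$ and $\bE_\nu[\tau]\ge(K\log K)/C$.
\end{theorem}

These bandits have an admissible pair with $Q=O(K)$, and $\log(kD)=O(\log\log K)$. Hence $K$ cannot be replaced by $k$ inside the logarithm of \eqref{eq:old} or of \eqref{eq:main}.

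\paragraph{Sketch of proof of Theorem~\ref{thm:main}}
The first lemma shows that an inspection reads an arm only as accurately as needed, and that a complete inspection estimates the relevant margins to relative accuracy $4\alpha$.

\begin{lemma}\label{lem:inspect}
Assume that $\cE_r$ holds. Consider the inspection $(i,\ve)$ and let $w:=\min_{j\ne i}\M_\ve(i,j)$.
\begin{itemize}
\item[(a)] If $\ell\ge1$ and $j\in A_\ell$, then $\M_\ve(i,j)\le3\cdot2^{-\ell}$ and $|w|\le3\cdot2^{-\ell}$.
\item[(b)] If it is complete, $\ve=\veps$ and $w>0$, then $\underline\M_\veps(i,j)\ge(1-4\alpha)\M_\veps(i,j)$ for all $j\ne i$.
\item[(c)] If it is complete, $\ve=\zero$ and $w<0$, then $-\overline\M(i,i^\star)\ge(1-4\alpha)\Delta_i$.
\end{itemize}
\end{lemma}

By (a), screening down to resolution $\theta$ costs $O(W(\theta))$, and the rest of the inspection of an arm $i\in G$ costs $O(h_i)$. The quantity $V$ is defined so that the allowances are likely to complete enough of these inspections.

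\begin{lemma}\label{lem:search}
Let $2^r\ge5000\,Q$ and assume that $\cE_r$ holds. With probability at least $1-\zeta/2$ over the allowances, epoch $r$ has a supported plan with $|n|\le T':=\bar T/(1-4\alpha)^2$.
\end{lemma}

The condition $z_r|n|\le B_r/\alpha$ makes CPS keep searching, rather than test an expensive plan, until the search budget is a fraction $\alpha$ of the price of the test. Summing over epochs then gives \eqref{eq:main}.

\section{An example}\label{sec:example}

Let $D=2$, $\veps=\zero$ and $\vmu_i=(i/K,\,1-i/K)$. Then $\M(i,j)=|i-j|/K$, every arm is optimal and $\tD_a=1/K$. So \eqref{eq:old} is of order $K^3\log(K/\delta)$ for every $k$.

On the other hand, $h_i\le2K^2\sum_{s\ge1}s^{-2}\le4K^2$. Take $G=[K]$ and $\theta=\infty$. Then $W(\theta)=K$, and $V(G,\theta)\le4kK^2$ by \eqref{eq:Vsimple}. For a set $S$ of size $k$, giving $4/\M(i,j)^2$ to both arms of each constraint \eqref{eq:T1} shows that $T(S)\le8\sum_{i\in S}h_i\le32kK^2$. With $\alpha=\zeta=1/8$, Theorem~\ref{thm:main} gives
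\[
\bE_\nu[\tau]\le C\,kK^2\big(\log(1/\delta)+\log^2K\big).
\]
The gain is at least of order $K/(k\log K)$ for every $\delta$, and of order $K/k$ once $\log(1/\delta)\ge\log^2K$. Since \eqref{eq:T1} forces $n_i\ge2K^2$ for each $i\in S$, we have $T^\star\ge2kK^2$. By Theorem~\ref{thm:lb1}, the rate $kK^2\log(1/\delta)$ cannot be improved.

\section{Conclusion and perspective}

Returning $k$ Pareto optimal arms does not require resolving the whole front. It is enough to pay for one certificate and for a search whose cost is independent of $\delta$.

Our results have some limits. They concern sample complexity only: the choice of a plan is a combinatorial problem, for which we give no polynomial-time method, and the constants in the search term are large. Theorem~\ref{thm:lb1} uses perfectly correlated objectives, so knowledge of the covariance can lower the leading constant. A factor $4$ remains between the bounds when $|\cS^\star|<k$. Finally, Theorems~\ref{thm:lb2} and~\ref{thm:lb3} are worst-case statements, and we do not know whether the factor $\log K$ is needed for $k=1$ in fixed dimension.

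\begin{thebibliography}{99}
\bibitem{auer} P.~Auer, C.-K.~Chiang, R.~Ortner and M.~Drugan. Pareto front identification from stochastic bandit feedback. \emph{AISTATS}, 2016.
\bibitem{clq} L.~Chen, J.~Li and M.~Qiao. Nearly instance optimal sample complexity bounds for top-$k$ arm selection. \emph{AISTATS}, 2017.
\bibitem{crepon} E.~Crepon, A.~Garivier and W.~M.~Koolen. Sequential learning of the Pareto front for multi-objective bandits. \emph{AISTATS}, 2024.
\bibitem{dk} R.~Degenne and W.~M.~Koolen. Pure exploration with multiple correct answers. \emph{NeurIPS}, 2019.
\bibitem{gk} A.~Garivier and E.~Kaufmann. Nonasymptotic sequential tests for overlapping hypotheses applied to near-optimal arm identification in bandit models. \emph{Sequential Analysis}, 2021.
\bibitem{karnin16} Z.~Karnin. Verification based solution for structured MAB problems. \emph{NeurIPS}, 2016.
\bibitem{kks} Z.~Karnin, T.~Koren and O.~Somekh. Almost optimal exploration in multi-armed bandits. \emph{ICML}, 2013.
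\bibitem{ksj} J.~Katz-Samuels and K.~Jamieson. The true sample complexity of identifying good arms. \emph{AISTATS}, 2020.
\bibitem{kjk25} C.~Kone, M.~Jourdan and E.~Kaufmann. Pareto set identification with posterior sampling. \emph{AISTATS}, 2025.
\bibitem{kkr23} C.~Kone, E.~Kaufmann and L.~Richert. Adaptive algorithms for relaxed Pareto set identification. \emph{NeurIPS}, 2023. arXiv:2307.00424.
\bibitem{kkr24} C.~Kone, E.~Kaufmann and L.~Richert. Bandit Pareto set identification: the fixed budget setting. \emph{AISTATS}, 2024.
\bibitem{lc} Z.~Li and W.~C.~Cheung. Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620, 2026.
\bibitem{lsz} M.~Luby, A.~Sinclair and D.~Zuckerman. Optimal speedup of Las Vegas algorithms. \emph{Information Processing Letters}, 1993.
\bibitem{sjr} M.~Simchowitz, K.~Jamieson and B.~Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. \emph{COLT}, 2017.
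\end{thebibliography}

\appendix

\section*{Outline and Notation}

Appendix~\ref{app:correct} proves correctness, Appendix~\ref{app:upper} the upper bounds and Appendix~\ref{app:lower} the lower bounds. Probabilities that concern an epoch are conditional on the earlier epochs. We write $N_a$ for the number of pulls of arm $a$ at time $\tau$.

\section{Correctness of the stopping rule}\label{app:correct}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
One coordinate of one level-$\ell$ estimate deviates by more than $\alpha2^{-\ell-1}$ with probability at most $2e^{-u_r\alpha^2/8}$. A union bound over $KD(r+1)$ terms gives $\bP(\cE_r)\ge1-\zeta/4$.

Condition on the search, and suppose that $(S,n)$ is tested. For an ordered pair $(i,j)$ and a coordinate $d$, the error of the new estimate of $\mu_i^d-\mu_j^d$ is subgaussian with variance proxy at most $\beta_{i,j}(n)^2/(2z_r)$. It is therefore at least $\beta_{i,j}(n)\sqrt{v/z_r}$ with probability at most $e^{-v}$, for any $v>0$. Hence, with probability at least $1-K^2De^{-v}$, the new estimates $\widehat\M_\ve$ satisfy
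\begin{equation}\label{eq:test}
|\widehat\M_\ve(i,j)-\M_\ve(i,j)|<\beta_{i,j}(n)\sqrt{v/z_r}\qquad\text{for all }i\ne j,\ \ve\in\{\zero,\veps\}.
\end{equation}

Suppose that \eqref{eq:test} holds with $v=x_r$ and that the test passes. Then $\lambda_i>0$ for all $i\in S$, and if $|S|<k$ every arm outside $S$ is strictly dominated. So $S$ is correct. The total error probability is at most $\sum_{r\ge1}\delta/(2r^2)\le\delta$.

On $\cE_r$ we have $\underline\M_\veps\le\M_\veps$ and $\overline\M\ge\M$, so a supported plan satisfies \eqref{eq:support} with the true values. If \eqref{eq:test} holds with $v=y$, the test passes, because $1-\sqrt{y/z_r}=\sqrt{x_r/z_r}$. This has probability at least $1-\zeta/4$.
\end{proof}

\section{Sample complexity analysis}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Correctness is part of Lemma~\ref{lem:correct}. The definitions give
\[
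2B_r\le B_{r+1}\le3B_r,\qquad z_r\le z_{r+1}\le2z_r.
\]
Let $r_0:=\lceil\log_2(5000Q)\rceil$, and let $r_\star$ be the smallest $r\ge r_0$ with $B_r\ge\alpha z_rT'$. This inequality then holds for all $r\ge r_\star$. By minimality,
\begin{equation}\label{eq:Bstar}
B_{r_\star}\le B_{r_0}+3\alpha z_{r_\star}T'.
\end{equation}

Call epoch $r$ \emph{bad} if it launches a test that fails, or if $r\ge r_\star$ and it has no supported plan with $|n|\le T'$. By Lemmas~\ref{lem:correct} and~\ref{lem:search}, an epoch is bad with probability at most $\zeta/4+\zeta/4+\zeta/2=\zeta$. An epoch $r\ge r_\star$ that is not bad launches a test and stops. So epoch $r_\star+s$ is reached with probability at most $\zeta^s$.

In epoch $r$ the search uses at most $2B_r$ samples. A test has \emph{size} $z_r|n|\le B_r/\alpha$, and rounding adds at most $K\le B_r$ samples. Thus, with probability at least $1-\zeta$,
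\begin{equation}\label{eq:hp}
\tau\le2(3+1/\alpha)B_{r_\star}\le4B_{r_0}/\alpha+12z_{r_\star}T'.
\end{equation}

We now bound the expectation. The searches, the rounding and the tests of bad epochs contribute at most
\[
\sum_r\bP(\text{epoch $r$ is reached})\,(3+\zeta/\alpha)B_r\le4B_{r_\star}\Big(2+\sum_{s\ge1}(3\zeta)^s\Big)\le11B_{r_\star}.
\]
At most one test is launched in an epoch $r$ that is not bad, since such a test passes. If $r<r_0$, its size is at most $B_{r_0}/\alpha$. If $r_0\le r<r_\star$, its size is at most $B_r/\alpha<z_rT'\le z_{r_\star}T'$. If $r=r_\star+s$ with $s\ge0$, its size is at most $2^sz_{r_\star}T'$. Its expected size is therefore at most
\[
B_{r_0}/\alpha+z_{r_\star}T'\Big(1+\sum_{s\ge1}(2\zeta)^s\Big)\le B_{r_0}/\alpha+(1+4\alpha)z_{r_\star}T'.
\]
Together with \eqref{eq:Bstar}, this gives
\begin{equation}\label{eq:exp}
\bE_\nu[\tau]\le(1+37\alpha)z_{r_\star}T'+3B_{r_0}/\alpha.
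\end{equation}

It remains to bound these terms. Let $L:=\log(KD\log(eQ)/\zeta)$. We have $B_{r_0}\le C\alpha^{-2}QL$ and $T'\le(1+C\alpha)\bar T\le CQ$. Since $z_r\le Cu_r\log(e/\delta)$, the inequality defining $r_\star$ holds as soon as $2^r\ge CQ\log(e/\delta)$. Hence $r_\star\le C\log(eQ)\log(e/\delta)$. We apply $\log v\le\alpha v+\log(1/\alpha)$ to $v=\log(e/\delta)$ and use $\log(1/\alpha)\le L$. This yields $x_{r_\star}\le(1+2\alpha)\log(1/\delta)+CL$, and so
\[
z_{r_\star}\le(1+\alpha)x_{r_\star}+(1+1/\alpha)y\le(1+C\alpha)\log(1/\delta)+CL/\alpha.
\]
Substituting in \eqref{eq:exp} and \eqref{eq:hp} proves both claims.
\end{proof}

The remaining proofs use the following property of the gaps, proved in Appendix~\ref{app:aux}. Its first inequality appears in \cite{kkr23}; see also \cite[Lemma~1]{kkr24}.

\begin{lemma}\label{lem:gaps}
For all $i\ne j$, we have $\Delta_i\le|\omega_i|$ and $\Delta_j\le\M(i,j)^++(-\omega_i)^+$. In particular, $\Delta_{i^\star}\le\Delta_i$ for $i\notin\cS^\star$.
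\end{lemma}

\subsection{Proof of Lemma~\ref{lem:inspect}}

We use \eqref{eq:accuracy} throughout. If $w<0$ and $j_0$ attains $w$, then $\M^\ell_\ve(i,j_0)\le2^{-\ell}$ at every level. So $j_0$ stays in the current set until a step rejects.

(a) Since $j$ was kept at step $\ell-1$, we have $w\le\M_\ve(i,j)\le(1+\alpha)2^{1-\ell}\le3\cdot2^{-\ell}$. If $w<0$, then $j_0\in A_{\ell-1}$. As step $\ell-1$ did not reject, $w\ge-(1+\alpha)2^{1-\ell}\ge-3\cdot2^{-\ell}$.

(b) No step rejects when $w>0$. So each $j$ was dropped at a level $\ell$ where $\M^\ell_\veps(i,j)>2^{-\ell}$, which implies $\M_\veps(i,j)\ge2^{-\ell-1}$. Therefore
\[
\underline\M_\veps(i,j)\ge\M_\veps(i,j)-2\alpha2^{-\ell}\ge(1-4\alpha)\M_\veps(i,j).
\]

(c) Take $j_0=i^\star$. The inspection ended with a rejection at some level $\ell$, with $i^\star\in A_\ell$. The rejection implies $\Delta_i\ge(1-\alpha)2^{-\ell}\ge2^{-\ell-1}$. Therefore $-\overline\M(i,i^\star)\ge\Delta_i-2\alpha2^{-\ell}\ge(1-4\alpha)\Delta_i$. \qed

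\subsection{Proof of Lemma~\ref{lem:search}}

Write $\gamma_a:=\max(\Delta_a-\eps,\theta)$, $V:=V(G,\theta)$ and $q:=|U_\theta|$.

\paragraph{Step 1: screening}
Suppose that an inspection $(i,\ve)$ needs arm $a$ at a level $\ell\ge1$, and let $s:=3\cdot2^{-\ell}$. Then $a\in\{i,j\}$ for some $j\in A_\ell$. By Lemma~\ref{lem:inspect}(a), $\M(i,j)\le s$ and $-s-\eps\le\omega_i\le s$. Lemma~\ref{lem:gaps} gives $\Delta_a\le2s+\eps$. If also $s\ge\theta$, it follows that $\gamma_a\le2s$, that is, $4^\ell\le36/\gamma_a^2$.

So level $0$ and the levels with $3\cdot2^{-\ell}\ge\theta$ cost at most $K+48\sum_a\gamma_a^{-2}\le2^r$ in total, and screening performs all of them. By Lemma~\ref{lem:inspect}(a), every inspection with $|w|\ge\theta$ is then complete. In particular $U\subset U_\theta$.

In case (B), take $S:=G$. As $\theta\le\eta(G)$, the inspections $(i,\veps)$ for $i\in S$ and $(i,\zero)$ for $i\notin S$ are complete. In case (A) with $V=0$, let $S$ be any $k$ arms of $G\setminus U_\theta$. Their inspections $(i,\veps)$ are complete. In both situations we go directly to Step 3.

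\paragraph{Step 2: allowances}
Assume case (A) with $V>0$, so that $q\ge1$. For one draw of $\xi$, let
\[
G':=(G\setminus U_\theta)\cup\{i\in G\cap U_\theta:\ \xi_i\le8V/(qh_i)\}.
\]
Call the draw \emph{lucky} if $|G'|\ge k$ and
\begin{equation}\label{eq:lucky}
\sum_{j\in U_\theta}1/\xi_j\le8q\log(8q).
\end{equation}

The probability that $\xi_j<1/(8q)$ for some $j\in U_\theta$ is at most $1/8$. Also, the expectation of $1/\xi_j$ restricted to $\{\xi_j\ge1/(8q)\}$ is $\log(8q)$. By Markov's inequality, \eqref{eq:lucky} fails with probability at most $1/8+1/8$.

Let $G_1$ consist of $G\setminus U_\theta$ and of the arms $i\in G\cap U_\theta$ with $8V\ge qh_i$. Then $G_1\subset G'$ always. Suppose that $k':=k-|G_1|\ge1$. By the definition of $V$, we have $\sum_{i\in G\setminus G_1}V/(qh_i)\ge k'$. So $|G'\setminus G_1|$ is a sum of independent Bernoulli variables with mean $p\ge8k'$. By Chebyshev's inequality, it is less than $k'$ with probability at most $p/(7p/8)^2\le8/49<1/4$.

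A draw is thus lucky with probability at least $1/2$. One of the $R$ draws is lucky with probability at least $1-\zeta/2$. Fix such a draw and let $S$ be any $k$ arms of $G'$.

Let $i\in S\cap U$. By Lemma~\ref{lem:inspect}(a), the steps $\ell\ge1$ of the inspection $(i,\veps)$, including a step that is waiting to be paid for, cost in total at most
\[
\sum_{\ell\ge1}2|A_\ell|4^\ell\le2\sum_{j\ne i}\frac43\cdot\frac9{\M_\veps(i,j)^2}=24h_i.
\]
By \eqref{eq:lucky} and $R\le3\log(1/\zeta)$, the allowance of $i$ is at least
\[
\frac{2^r}R\cdot\frac{qh_i/(8V)}{8q\log(8q)}\ge\frac{5000}{192}\,h_i>24h_i.
\]
So the inspection $(i,\veps)$ is complete for every $i\in S$. The definition of $G'$ and \eqref{eq:lucky} also give
\begin{equation}\label{eq:sumh}
\sum_{i\in S\cap U_\theta}h_i\le\frac{8V}q\sum_{j\in U_\theta}\frac1{\xi_j}\le64V\log(8K).
\end{equation}

\paragraph{Step 3: the cost of the plan}
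In all cases $S$ is correct and $T(S)\le T(G)$. We show that also $T(S)\le512Q$.

Let $i\in S\setminus U_\theta$ and $j\ne i$. Then $\M_\veps(i,j)\ge\theta$ and $\omega_i\ge-\eps$. By Lemma~\ref{lem:gaps}, both $\Delta_i$ and $\Delta_j$ are at most $\M_\veps(i,j)+\eps$. Hence $\M_\veps(i,j)\ge\max(\gamma_i,\gamma_j)$. In case (B), each $i\notin S$ has $\Delta_i\ge\max(\theta,\Delta_{i^\star})$, so $\Delta_i\ge\max(\gamma_i,\gamma_{i^\star})$. The choice $n_a=4/\gamma_a^2$ satisfies all the corresponding constraints of Definition~\ref{def:T}.

To satisfy the remaining ones, add $4/\M_\veps(i,j)^2$ to both $n_i$ and $n_j$, for every $i\in S\cap U_\theta$ and $j\ne i$. The set $S\cap U_\theta$ is empty unless Step 2 was used. By \eqref{eq:sumh},
\[
T(S)\le4W(\theta)+512V\log(8K)\le512Q.
\]

Thus $T(S)\le\bar T$. Let $n$ attain $T(S)$. By Lemma~\ref{lem:inspect}(b) and (c), the plan $(S,n/(1-4\alpha)^2)$ is supported. \qed

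\subsection{Proof of Corollary~\ref{cor:old}}

(i) We may assume that $H<\infty$. Here $\M_\veps=\M+\eps$.

If $|\cS^\star|\ge k$, let $S$ consist of $k$ arms with the largest $\omega_i$. For $i\in S$ and $j\ne i$, Lemma~\ref{lem:gaps} gives $\M(i,j)\ge\max(\Delta_i,\Delta_j,\omega^k)$. So $\M_\veps(i,j)\ge\max(\tD_i,\tD_j)$. The allocation $n_a=4/\tD_a^2$ is feasible, and $T(S)\le4H$.

If $|\cS^\star|<k$, then $\omega^k<0$. Let $S:=\{i:\omega_i\ge-\eps/2\}$, reduced to any $k$ of its elements if it is larger. This set is correct. For $i\in S$ and $j\ne i$, Lemma~\ref{lem:gaps} gives
\[
\M_\veps(i,j)\ge\M(i,j)^++\eps/2\ge\max(\Delta_i,\Delta_j,\eps/2)\ge\max(\tD_i,\tD_j)/2.
\]
If $|S|<k$ and $i\notin S$, then $\Delta_i\ge\max(\eps/2,\Delta_{i^\star})$, so $\Delta_i\ge\max(\tD_i,\tD_{i^\star})/2$. The allocation $n_a=16/\tD_a^2$ is feasible, and $T(S)\le16H$.

In both cases take $G:=S$ and $\theta:=\eta(S)>0$. This pair is admissible, $V(G,\theta)=0$ and $\theta\ge\max(\eps,\omega^k)/2$. It follows that $\max(\Delta_a-\eps,\theta)\ge\tD_a/3$, so $Q\le K+9H\le10H$. The right-hand side of \eqref{eq:main} is then at most
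\[
CH\big(\log(KD/\delta)+\log\log(eH)\big).
\]
The map $w\mapsto w\log\log(ew)$ is convex on $[1,\infty)$, and $\log(eH)\le\log(eK)\log(eH/K)$. Jensen's inequality gives
\[
H\log\log(eH)\le H\log\log(eK)+\sum_a\tD_a^{-2}\log\log(e\tD_a^{-2}).
\]
So the bound is at most $C$ times \eqref{eq:old}. The recommendation is wrong, or the high-probability bound fails, with probability at most $\delta/2+\delta/8\le\delta$.

(ii) We may assume that $T^\star<\infty$. Let $G$ be a correct set attaining $T^\star$ and let $\theta:=\eta(G)$. Then $Q=W(\theta)$ does not depend on $\delta$. The second term of \eqref{eq:main} is $O(\log^{3/4}(1/\delta)\log\log(1/\delta))$, and $\alpha\to0$. \qed

\subsection{Auxiliary results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:gaps}]
We start with the second inequality. For $j\in\cS^\star$ it follows from the term indexed by $i$ in the definition of $\Delta_j$. Let $j\notin\cS^\star$, so that $\vmu_{j^\star}\ge\vmu_j+\Delta_j\one$. If $j^\star=i$, then $\Delta_j\le\M(i,j)$. Otherwise
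\begin{equation}\label{eq:dom}
\omega_i\le\M(i,j^\star)\le\M(i,j)-\Delta_j,
\end{equation}
which gives the claim.

The first inequality is an equality for $i\notin\cS^\star$. Let $i\in\cS^\star$ and let $j$ attain $\omega_i$. If $j\in\cS^\star$, then $\Delta_i\le\M(i,j)=\omega_i$. If $j\notin\cS^\star$, then \eqref{eq:dom} is impossible, so $j^\star=i$. Hence $\Delta_i\le\M(j,i)^++\Delta_j=\Delta_j\le\M(i,j)=\omega_i$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

A $\delta$-correct algorithm can rarely recommend an arm with $\lambda_i=0$, although such an arm is acceptable. All three proofs use this fact.

\begin{lemma}\label{lem:ties}
Suppose that the arms of $\nu$ are Gaussian with covariance $I_D$ or $\one\one^\top$, or that each marginal is supported in an interval of length $1$. Let $\cB\subset[K]$ be such that each $i\in\cB$ has some $j\notin\cB$ with $\M_\veps(i,j)\le0$. Then every $\delta$-correct algorithm satisfies $\bP_\nu(\tau<\infty,\ \hS\cap\cB\ne\emptyset)\le\delta$.
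\end{lemma}

\begin{proof}
Lower the means of the arms in $\cB$ by $\rho\one$, with $0<\rho<1$. In the Gaussian case, do so by translation. In the bounded case, subtract $\one$ from each observation independently with probability $\rho$. The marginals then lie in intervals of length $2$, so they are $1$-subgaussian by Hoeffding's lemma.

In the modified bandit $\cB$ is disjoint from $\cS^\star_\veps$. So the event $\{\tau\le t,\ \hS\cap\cB\ne\emptyset\}$ has probability at most $\delta$, for every $t$. As $\rho\to0$ the modified arms converge to the original ones in total variation. Let $\rho\to0$ and then $t\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb1}}

We may assume that $\tau<\infty$ almost surely under $\nu$. Let
\[
v:=2\log(K(\Lambda+2)),\qquad m:=\lceil\Lambda\rceil,\qquad I_0:=(\sqrt\Lambda-\sqrt v)^2.
\]
Positivity of the bracket implies $\Lambda>\max(v,5)$.

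\paragraph{Change of measure}
For $s\in\bR^K$, let $\nu^s$ be the bandit obtained by adding $s_a\one$ to each arm $a$. At time $\tau$, the log-likelihood ratio of $\nu$ to $\nu^s$ is $I+X$, where
\[
I:=\tfrac12\sum_aN_as_a^2,\qquad X:=-\sum_{t\le\tau}s_{a_t}Z_t.
\]
Here $a_t$ is the arm and $Z_t$ the noise of round $t$. For every $\gamma$, the variable $e^{\gamma X-\gamma^2I}$ is a stopped nonnegative martingale under $\nu$, so its mean is at most $1$. Taking $\gamma=\sqrt{v/I_0}$ gives $\bP_\nu(I\le I_0,\ X>2\sqrt{I_0v})\le e^{-v}$. Hence, if an event $F\subset\{\tau<\infty\}$ is determined at time $\tau$ and $\bP_{\nu^s}(F)\le\delta$, then
\begin{equation}\label{eq:com}
\bP_\nu(F,\ I\le I_0)\le\delta e^{I_0+2\sqrt{I_0v}}+e^{-v}=2e^{-v}.
\end{equation}

We apply \eqref{eq:com} to two families of shifts, whose unspecified entries are zero.
\begin{itemize}
\item For $i\in\cS^\star_\veps$, $j\ne i$ and $\phi\in\{0,1/m,\dots,1\}$, take $s_i=-\phi\M_\veps(i,j)$, $s_j=(1-\phi)\M_\veps(i,j)$ and $F=\{i\in\hS\}$. Under $\nu^s$ the value of $\M_\veps(i,j)$ is $0$, so Lemma~\ref{lem:ties} applies with $\cB=\{i\}$.
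\item For $i\notin\cS^\star$, take $s_i=\Delta_i$ and $F=\{|\hS|<k,\ i\notin\hS\}$. Under $\nu^s$ arm $i$ is Pareto optimal, so $F$ is an error.
\end{itemize}
There are at most $K^2(\Lambda+2)$ such choices. So, with probability at least $1-\delta-2/\Lambda\ge1-3/\Lambda$, the set $\hS$ is correct and none of the events $F\cap\{I\le I_0\}$ occurs. We work on this event.

\paragraph{The pull counts form a certificate}
Let $i\in\hS$ and $j\ne i$. For every $\phi$ in the grid,
\[
\M_\veps(i,j)^2f(\phi)>2I_0,\qquad\text{where }f(\phi):=N_i\phi^2+N_j(1-\phi)^2.
\]
In particular $N_i,N_j>0$. With $\phi_0:=N_j/(N_i+N_j)$, we have
\[
f(\phi)=(N_i+N_j)\big(\phi_0(1-\phi_0)+(\phi-\phi_0)^2\big).
\]
Round $\phi_0$ to the grid in the direction of the nearer endpoint of $[0,1]$. The resulting $\phi$ satisfies $(\phi-\phi_0)^2\le\min(\phi_0,1-\phi_0)/m\le2\phi_0(1-\phi_0)/m$. Thus $f(\phi)\le(1+2/m)/(1/N_i+1/N_j)$. It follows that
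\[
n_a:=(1+2/m)N_a/I_0
\]
satisfies \eqref{eq:T1} for $S=\hS$.

If $|\hS|=k$, which is always the case when $|\cS^\star|\ge k$, this gives $|n|\ge T^\star$. If $|\hS|<k$, the second family of shifts gives $n_i\ge2/\Delta_i^2$ for $i\notin\hS$. For each such $i$, add $2n_i$ to the allocation of $i^\star\in\hS$ and double the allocation of $i$. The new allocation also satisfies \eqref{eq:T2}, and its total is at most $4|n|$. So $|n|\ge\kappa T^\star$ in all cases, and
\[
\bE_\nu[\tau]\ge\kappa T^\star I_0\,\frac{1-3/\Lambda}{1+2/\Lambda}\ge\kappa T^\star(I_0-5).
\]
We conclude with $I_0\ge\Lambda-2\sqrt{\Lambda v}$ and $2\sqrt2\le3$. \qed

\subsection{Proof of Theorem~\ref{thm:lb2}}

\paragraph{The instances}
Form $2m$ groups of three arms. In group $g$, two \emph{twins} have mean $(1+\sqrt K)(g,-g)$, and a \emph{probe} has this mean plus $(\rho_g,-1)$. The offsets $\rho_g$ are a rearrangement of $c_1^{-1/2},\dots,c_m^{-1/2}$ and $m$ zeros. Let $a_i$ be the probe that receives $c_i^{-1/2}$. Call a probe \emph{null} if its offset is zero.

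Between different groups $\M\ge\sqrt K$. All arms are Pareto optimal, with $\lambda_a=0$ for a twin and $\lambda_a=\rho_g$ for the probe of group $g$. So $G=\{a_i:c_i<\infty\}$ and $2c_i\le h_{a_i}\le2c_i+1\le3c_i$. Define
\[
V_0:=\max_{1\le j\le k}\frac{m(k-j+1)}{\sum_{i\ge j}1/c_i}.
\]
Since the $c_i$ are sorted,
\[
\sum_{i=1}^m\min\Big(1,\frac{V_0}{mc_i}\Big)=\min_{1\le j\le m+1}\Big(j-1+\frac{V_0}m\sum_{i\ge j}\frac1{c_i}\Big)\ge k.
\]
As $K=6m$ and $h_{a_i}\le3c_i$, this shows that $V(G,\infty)\le18V_0$.

Apply Lemma~\ref{lem:ties} to the set of first twins and null probes, and then to the set of second twins. On each instance, the algorithm recommends a null probe with probability at most $\delta$. It stops with anything other than $k$ arms of $G$ with probability at most $3\delta$.

\paragraph{Hiding the hard probes}
Let $j$ attain $V_0$, and put $k':=k-j+1$ and $t:=V_0/4$. Place $a_1,\dots,a_{j-1}$ in the first $j-1$ groups, and assign the other offsets to the other groups by a uniform random permutation. Let $\bP$ be the joint law of the permutation and of the run up to time $\min(\tau,t)$.

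If $\tau\le t$ and $|\hS|=k$, let $F$ consist of the $k'$ arms of smallest index in $\hS\setminus\{a_1,\dots,a_{j-1}\}$. Otherwise let $F:=\emptyset$. The set $F$ is a function of the run. With sums over $i\ge j$ such that $c_i<\infty$,
\begin{equation}\label{eq:F}
\sum_i\bP(a_i\in F)\ge k'\big(\bP(\tau\le t)-3\delta\big).
\end{equation}

For such an $i$, let $\bP_i$ be the same law with the offset of $a_i$ set to zero. Under $\bP_i$, given the means and the run, $a_i$ is uniform among at least $m$ null probes. So its expected number of pulls is at most $t/m$, and $\bP_i(a_i\in F)\le k'\delta/m$. By the chain rule, $\mathrm{KL}(\bP_i,\bP)\le t/(2mc_i)$. For any event $E$, comparison with the Hellinger distance gives $(\sqrt{\bP(E)}-\sqrt{\bP_i(E)})^2\le\mathrm{KL}(\bP_i,\bP)$. Therefore
\[
\bP(a_i\in F)\le\frac{2k'\delta}m+\frac t{mc_i}.
\]
Summing over $i$ and using \eqref{eq:F} gives $\bP(\tau\le t)\le5\delta+t/V_0\le1/2$. So some instance has $\bE_\nu[\tau]\ge V_0/8\ge V(G,\infty)/144$. \qed

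\subsection{Proof of Theorem~\ref{thm:lb3}}

\paragraph{The instances}
Choose distinct points $\bm v_0,\dots,\bm v_m$ of the form $\frac12(\bm w,\one-\bm w)$ with $\bm w\in\{0,1\}^{D/2}$. Each of them exceeds each other one by $1/2$ in some coordinate. Arm $i\in[m]$ always returns $\bm v_i$. A \emph{blank} always returns $\bm v_0$. The \emph{shadow} of $i$ returns $\bm v_0$ or $2\bm v_i-\bm v_0$ with equal probability, so its mean is $\bm v_i$. All marginals are supported in intervals of length $1$.

Draw $J$ uniformly in $[m]$. Fill the other $2m$ positions, in uniformly random order, with $m+1$ blanks and the shadows of all $i\ne J$. Then $\omega_J=1/2$, so $\tD_a\ge1/2$ for all $a$ and $H\le4K$.

Every arm other than $J$ shares its mean with another arm. Apply Lemma~\ref{lem:ties} to $[m]\setminus\{J\}$ together with one blank, and then to the shadows together with the other blanks. Adding the event $|\hS|\ne1$, we get $\bP(\tau<\infty,\ \hS\ne\{J\})\le3\delta$.

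\paragraph{All shadows must be seen}
Let $s:=\lfloor\frac12\log_2m\rfloor$ and $t:=sm/20$. A shadow is \emph{seen} once it has returned a value other than $\bm v_0$. Let $E$ be the event that all shadows are seen by time $\min(\tau,t)$. By symmetry, given the run, $J$ is uniform among the $i\in[m]$ for which no shadow has been seen. Outside $E$ there are at least two such $i$. Hence
\[
\bP(\tau\le t)-3\delta\le\bP(\tau\le t,\ \hS=\{J\})\le\tfrac12\bP(\tau\le t)+\bP(E),
\]
that is, $\bP(\tau\le t)\le6\delta+2\bP(E)$.

\paragraph{Seeing them all is slow}
Draw the observations of each shadow in advance. Except with probability $(1-2^{-s})^{m-1}\le e^{-(m-1)/\sqrt m}$, some shadow returns $\bm v_0$ on its first $s$ pulls. Take the one with the smallest label. Condition on $J$, on all these observations, on the randomness of the algorithm and on the positions of the other shadows. The position of the chosen shadow is uniform among the $m+2$ remaining ones.

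Until the chosen shadow is pulled for the $(s+1)$-th time, the run coincides with the run in which all these $m+2$ positions hold blanks. In that run, at most $t/s$ positions are pulled more than $s$ times by time $t$. Therefore
\[
\bP(E)\le e^{-(m-1)/\sqrt m}+\frac t{s(m+2)}\le e^{-(m-1)/\sqrt m}+\frac1{20}.
\]
For large $m$ this gives $\bP(\tau\le t)\le1/2$. So some instance has $\bE_\nu[\tau]\ge sm/40\ge(K\log K)/C$. \qed

\end{document}
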